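\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Einter}{\mathcal{E}_{\mathrm{inter}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Local Stability of Cluster Synchronization of Kuramoto Oscillators: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof of the cluster synchronization theorem of Kato and Ishii is given. The theorem concerns Kuramoto oscillators on an undirected, positively weighted graph with an external equitable partition into connected clusters, each having a single natural frequency. It states that the cluster synchronization manifold is locally exponentially stable if the inter-cluster edges are sufficiently weak, or if the frequency differences across them are sufficiently large. We show that, after one explicit change of variables, the squared distance to the manifold is an ordinary Lyapunov function. The argument uses no linearization, averaging theorem, or nonmonotonic Lyapunov function, and it yields both conditions from one inequality with explicit constants. When the partition is not externally equitable and the other hypotheses are kept, the same calculation proves local practical stability.
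\end{abstract}

\section{Introduction}

A network of oscillators may split into groups, each of which keeps a common phase while drifting relative to the others. This behavior is called \emph{cluster synchronization}, and it serves as a model of functional connectivity in the brain \cite{MenaraCDC}. In the Kuramoto model \cite{Kuramoto,Dorfler}, it is favored both by weak coupling between the groups and by large differences between their natural frequencies. The purpose of this paper is to prove these two effects by one elementary calculation. We begin with the known results and the origins of the tool that we use.

\subsection{Stability Conditions for Kuramoto Clusters}

Suppose that the graph is undirected and that each cluster is connected and has a single natural frequency. If the clusters form an external equitable partition (EEP), then the cluster synchronization manifold is invariant \cite{Schaub,Tiberi}. In this setting, Menara \emph{et al.} \cite{MenaraTCNS} proved local exponential stability for weak inter-cluster coupling. They also treated large frequency differences, in the limit of infinite differences for general partitions and with a finite bound for two clusters. Frequency-domain arguments, in which a cluster acts as a low-pass filter, appear in \cite{Favaretto,MenaraACC}. Phase cohesiveness without exact synchronization is studied in \cite{MenaraCDC,QinCohesive}.

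Kato and Ishii \cite[Theorem~3]{KatoIshii} (see also \cite{KatoIshiiECC}) obtained both conditions, with finite thresholds, for any number of clusters. This is the theorem that we reprove, and theirs is the only earlier proof of the full statement known to us. It passes to spanning-tree coordinates, linearizes along solutions on the manifold, and estimates an oscillatory integral. It then compares transition matrices through the Peano--Baker series and concludes with a new averaging theorem, which rests on nonmonotonic Lyapunov functions \cite{Michel}. This machinery is needed there because the linearized equation is not continuous in the small parameter uniformly in time. Averaging over the fast variable itself, as in \cite{QinAveraging}, requires that variable to be scalar.

\subsection{Changes of Variables in Averaging}

Removing an oscillating term by a near-identity substitution is the classical idea behind averaging \cite{Bogoliubov,Sanders}. Inserting an exponential weight in the substitution is classical too; see \cite{Bogoliubov,Hale} and \cite[Sec.~10.6]{Khalil}. Related substitutions produce normal forms of phase oscillator networks \cite{Donmez}, and explicit Lyapunov functions for rapidly time-varying systems are constructed in \cite{Mazenc}.

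We apply the weighted substitution directly to the nonlinear autonomous model. The point is that it has a closed form, with one sinusoid per edge, and that under the EEP condition it preserves the synchronization manifold. All error terms then vanish on the manifold, and a vanishing-perturbation argument, like the one used for weak coupling in \cite[Theorem~3.2]{MenaraTCNS}, covers large frequency differences as well.

\subsection{Contributions and Paper Structure}

For undirected networks with connected clusters and a single natural frequency in each cluster, we obtain the following.
\begin{enumerate}
\item For EEPs, we give a self-contained proof of \cite[Theorem~3]{KatoIshii}. Both of its conditions follow from one explicit inequality, which also gives a decay rate and a neighborhood of attraction. (Section~\ref{subsec:EEP})
\item Without the EEP condition, we recover the local practical stability result \cite[Theorem~5]{KatoIshii} from the same Lyapunov function. (Section~\ref{subsec:noEEP})
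\end{enumerate}
Section~\ref{sec:prelim} states the problem, and Section~\ref{sec:change} introduces the change of variables. The general averaging theorems and the two-cluster commutation criterion of \cite{KatoIshii} are neither used nor reproved.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $Dg$ for the Jacobian of a map $g$. The torus $\bbT^N=\bbR^N/(2\pi\mathbb{Z})^N$ carries the induced distance, denoted by $\dist$.

\section{Preliminaries} \label{sec:prelim}

\subsection{Problem Formulation}

Take a connected undirected graph on the nodes $1,\ldots,N$, with weights $a_{ij}=a_{ji}$ that are positive on edges and zero elsewhere. The Kuramoto model is
\begin{align}
\dot\theta_i=\omega_i+\sum_{j=1}^N a_{ij}\sin(\theta_j-\theta_i),\quad i=1,\ldots,N. \label{eq:model}
\end{align}
Let $\Pi=\{\calC_1,\ldots,\calC_r\}$, $r\ge2$, be a partition of the nodes into clusters. Throughout the paper, \emph{each cluster induces a connected subgraph}, and some cluster has at least two nodes. We write $i\sim j$ when $i$ and $j$ lie in the same cluster, and $\Einter$ for the set of edges $(i,j)$ with $i\not\sim j$. The \emph{cluster synchronization manifold} is
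\begin{align*}
\calS_\Pi:=\{\theta\in\bbT^N:\theta_i=\theta_j\text{ whenever }i\sim j\}.
\end{align*}
The stability notion and the two assumptions below are those of \cite{KatoIshii}.

\begin{definition}
We call $\calS_\Pi$ \emph{locally exponentially stable} if there are $C\ge1$ and $\mu,\delta>0$ such that each solution of \eqref{eq:model} with $\dist(\theta(0),\calS_\Pi)<\delta$ satisfies
\begin{align*}
\dist(\theta(t),\calS_\Pi)\le C\e^{-\mu t}\dist(\theta(0),\calS_\Pi),\quad t\ge0.
\end{align*}
\end{definition}

\begin{assumption} \label{ass:freq}
If $i\sim j$, then $\omega_i=\omega_j$.
\end{assumption}

\begin{assumption}[EEP] \label{ass:EEP}
For $p\ne q$, the sum $\sum_{j\in\calC_q}a_{ij}$ has the same value for all $i\in\calC_p$.
\end{assumption}

Our conditions involve three numbers. The first is the smallest positive eigenvalue $\lambda$ of the Laplacian $L$ formed from the intra-cluster edges. It is the least algebraic connectivity of a cluster with at least two nodes. The other two are
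\begin{align*}
\kappa:=\max_i\sum_j a_{ij},\qquad \gamma:=\max_i\sum_{j\not\sim i}c_{ij},
\end{align*}
where
\begin{align*}
c_{ij}:=\frac{\kappa\,a_{ij}}{\sqrt{\kappa^2+\nu_{ij}^2}},\qquad \nu_{ij}:=\omega_j-\omega_i.
\end{align*}
Thus $\gamma$ measures the inter-cluster coupling, with each edge discounted by its frequency difference. Directly from the definition, for any $a^*,\omega^*>0$,
\begin{align}
\begin{aligned}
a_{ij}<a^*\text{ on }\Einter&\implies\gamma\le Na^*,\\
|\nu_{ij}|>\omega^*\text{ on }\Einter&\implies\gamma\le\kappa^2/\omega^*.
\end{aligned} \label{eq:gamma}
\end{align}

\subsection{Reformulation in Euclidean Space}

Let $S\subset\bbR^N$ be the subspace of vectors that are constant on each cluster, and let $P$ be the orthogonal projector onto $S^\perp$. Since $\calS_\Pi$ is the image of $S$ in $\bbT^N$, the distance from a point to $\calS_\Pi$ is the minimum of $\|P\theta\|$ over its lifts $\theta\in\bbR^N$. We lift each solution so that this minimum is attained at $t=0$. Then
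\begin{align}
\dist(\theta(t),\calS_\Pi)\le\|P\theta(t)\|,\ \text{with equality at }t=0. \label{eq:lift}
\end{align}
Write \eqref{eq:model} as $\dot\theta=\omega+f(\theta)$ with $f=F+G$, where $F$ collects the terms with $j\sim i$ and $G$ those with $j\not\sim i$. Note that $F(\theta)=F(P\theta)$ and $|f_i|\le\kappa$.

The connectivity of the clusters gives $\ker L=S$. If $y\in S^\perp$ and $\|y\|\le1$, then $|y_j-y_i|\le\sqrt2<\pi/2$. Since $s\sin s\ge(2/\pi)s^2$ for $|s|\le\pi/2$, we have, as in \cite{Jadbabaie},
\begin{align}
y^\trans F(y)&=-\sum_{i<j,\ i\sim j}a_{ij}(y_j-y_i)\sin(y_j-y_i)\nonumber\\
&\le-\frac2\pi y^\trans Ly\le-\frac{2\lambda}{\pi}\|y\|^2. \label{eq:decay}
\end{align}
The remaining estimates use two routine facts.

\begin{lemma} \label{lem:basic}
Let $g\colon\bbR^N\to\bbR^N$ be of class $C^1$.
\begin{enumerate}
\item If $g_i(\theta)=\sum_{j\ne i}g_{ij}(\theta_j-\theta_i)$ with $|g_{ij}'|\le w_{ij}=w_{ji}$, then $\|Dg\|\le2\max_i\sum_{j\ne i}w_{ij}$.
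\item If $\|Dg\|\le\ell$ everywhere and $g(S)\subset S$, then $\|Pg(\theta)\|\le\ell\|P\theta\|$ for all $\theta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{The Change of Variables} \label{sec:change}

Define $h\colon\bbR^N\to\bbR^N$ by $h_i(\theta):=\sum_{j\not\sim i}h_{ij}(\theta_j-\theta_i)$, where
\begin{align*}
h_{ij}(s):=a_{ij}\,\frac{\kappa\sin s-\nu_{ij}\cos s}{\kappa^2+\nu_{ij}^2}.
\end{align*}
Each of $h_{ij}$, $h_{ij}'$, and $h_{ij}''$ is a sinusoid of amplitude $c_{ij}/\kappa$. Moreover, $\kappa h_{ij}(s)+\nu_{ij}h_{ij}'(s)=a_{ij}\sin s$. Summing this identity over $j\not\sim i$ gives
\begin{align}
\kappa h(\theta)+Dh(\theta)\,\omega=G(\theta). \label{eq:identity}
\end{align}
Part 1) of Lemma~\ref{lem:basic} gives
\begin{align}
\|Df\|\le2\kappa,\quad\|DF\|\le2\kappa,\quad\|Dh\|\le2\gamma/\kappa. \label{eq:Lip}
\end{align}
In particular, $\lambda\le2\kappa$ because $L=-DF(0)$. We set
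\begin{align*}
y:=P(\theta-h(\theta)),\qquad R(\theta):=Dh(\theta)f(\theta),
\end{align*}
and take $\|y\|^2$ as the Lyapunov function.

\begin{lemma} \label{lem:key}
Under Assumption~\ref{ass:freq}, along any solution of \eqref{eq:model} and whenever $\|y\|\le1$,
\begin{align*}
\frac12\frac{\diff}{\diff t}\|y\|^2\le-\frac{2\lambda}{\pi}\|y\|^2+\bigl(3\kappa\|Ph(\theta)\|+\|PR(\theta)\|\bigr)\|y\|.
\end{align*}
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:identity} and $P\omega=0$,
\begin{align*}
\dot y=P(\omega+F+G-Dh\,\omega-R)=P(F+\kappa h-R),
\end{align*}
with all maps evaluated at $\theta$. Since $F(\theta)=F(y+Ph(\theta))$, the bounds \eqref{eq:Lip} give $\|F(\theta)-F(y)\|\le2\kappa\|Ph(\theta)\|$. Now take the inner product of $\dot y$ with $y=Py$ and use \eqref{eq:decay}.
\end{IEEEproof}

\begin{remark}
The formula for $h$ comes from evaluating
\begin{align*}
h(\theta)=\int_0^\infty\e^{-\kappa s}G(\theta-s\omega)\,\diff s,
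\end{align*}
which is the classical weighted substitution taken along the free rotation. The weight keeps $h$ defined when two adjacent clusters have the same frequency. Since $h$ is a function of the state, we never compare solutions for different parameter values. For this reason the obstacle described in \cite[Remark~3]{KatoIshii} does not arise.
\end{remark}

\section{Cluster Synchronization Conditions}

It remains to bound $Ph$ and $PR$ in Lemma~\ref{lem:key}. With an EEP, they are small multiples of the distance to $S$. Without one, they are still small.

\subsection{Cluster Synchronization with EEPs} \label{subsec:EEP}

\begin{theorem} \label{thm:main}
Consider \eqref{eq:model} with a partition into connected clusters satisfying Assumptions~\ref{ass:freq} and \ref{ass:EEP}. If
\begin{align}
\gamma\le\lambda/32, \label{eq:condition}
\end{align}
then $\calS_\Pi$ is locally exponentially stable, with $C=9/7$, $\mu=\lambda/8$, and $\delta=8/9$. In particular, this conclusion holds in each of the following cases:
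\begin{enumerate}
\item $a_{ij}<a^*:=\lambda/(32N)$ for all $(i,j)\in\Einter$;
\item $|\omega_i-\omega_j|>\omega^*:=32\kappa^2/\lambda$ for all $(i,j)\in\Einter$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We first show that $h$ and $R$ map $S$ into $S$. Let $\theta\in S$. By Assumption~\ref{ass:freq}, the $j$th term of $G_i(\theta)$, and likewise of $h_i(\theta)$, is $a_{ij}$ times a number that depends on $i$ and $j$ only through their clusters. Assumption~\ref{ass:EEP} therefore gives $G(\theta),h(\theta)\in S$. As $F(\theta)=0$, we have $f(\theta)\in S$, and hence $R(\theta)=\frac{\diff}{\diff s}h(\theta+sf(\theta))|_{s=0}\in S$.

Next we bound $DR$ at an arbitrary $\theta\in\bbR^N$. Freeze $v:=f(\theta)$. By the product rule, $DR=Dh\,Df+Dg$ at $\theta$, where
\begin{align*}
g_i(x):=(Dh(x)v)_i=\sum_{j\not\sim i}(v_j-v_i)\,h_{ij}'(x_j-x_i).
\end{align*}
Since $|v_j-v_i|\le2\kappa$, part 1) of Lemma~\ref{lem:basic} applies with $w_{ij}=2c_{ij}$ for $j\not\sim i$ and gives $\|Dg\|\le4\gamma$. With \eqref{eq:Lip}, we get $\|DR\|\le8\gamma$. Part 2) of the lemma now yields
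\begin{align*}
\|Ph(\theta)\|\le\frac{2\gamma}{\kappa}\|P\theta\|,\qquad\|PR(\theta)\|\le8\gamma\|P\theta\|.
\end{align*}

By \eqref{eq:condition} and $\lambda\le2\kappa$, we have $2\gamma/\kappa\le1/8$, so
\begin{align}
\tfrac78\|P\theta\|\le\|y\|\le\tfrac98\|P\theta\|. \label{eq:equiv}
\end{align}
Hence $3\kappa\|Ph\|+\|PR\|\le14\gamma\|P\theta\|\le16\gamma\|y\|\le\lambda\|y\|/2$. As $2/\pi-1/2>1/8$, Lemma~\ref{lem:key} gives
\begin{align*}
\frac12\frac{\diff}{\diff t}\|y\|^2\le-\frac\lambda8\|y\|^2\quad\text{whenever }\|y\|\le1.
\end{align*}
If $\|P\theta(0)\|<8/9$, then $\|y(0)\|<1$. Thus $y$ stays in the unit ball, and $\|y(t)\|\le\e^{-\lambda t/8}\|y(0)\|$. The stability estimate follows from \eqref{eq:equiv} and \eqref{eq:lift}. Finally, each of the cases 1) and 2) implies \eqref{eq:condition} by \eqref{eq:gamma}.
\end{IEEEproof}

Cases 1) and 2) are the two statements of \cite[Theorem~3]{KatoIshii}. The threshold $a^*$ depends only on $N$ and the intra-cluster weights, so it is valid for all frequencies allowed by Assumption~\ref{ass:freq}, including equal ones. The threshold $\omega^*$ depends only on the weights. Condition \eqref{eq:condition} also allows some inter-cluster edges to be weak while the others have large frequency differences.

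\begin{example}
Join two paths of three nodes by a perfect matching, with all weights equal to $1$, as in \cite[Example~2]{KatoIshii}. Let $\bar\omega$ be the frequency difference between the paths. Then $\lambda=1$, $\kappa=3$, and $\gamma=3/\sqrt{9+\bar\omega^2}$, so \eqref{eq:condition} holds for $\bar\omega\ge96$. The requirement reported in \cite{KatoIshii} for their general theorem is $\bar\omega>125$. Both bounds are conservative, since their two-cluster criterion covers $\bar\omega>2$ for this network.
\end{example}

\subsection{Cluster Phase Cohesiveness without EEPs} \label{subsec:noEEP}

Without Assumption~\ref{ass:EEP}, the manifold need not be invariant, and we use the weaker notion from \cite{KatoIshii}.

\begin{definition}
Given $\alpha,\beta>0$, we call $\calS_\Pi$ \emph{$(\alpha,\beta)$-practically stable} if there is $T>0$ such that each solution of \eqref{eq:model} with $\dist(\theta(0),\calS_\Pi)<\alpha$ satisfies $\dist(\theta(t),\calS_\Pi)<\beta$ for all $t\ge T$.
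\end{definition}

\begin{theorem} \label{thm:practical}
Consider \eqref{eq:model} with a partition into connected clusters satisfying Assumption~\ref{ass:freq}. If $\rho:=10\sqrt N\gamma/\lambda<1$ and $\dist(\theta(0),\calS_\Pi)<4/5$, then
\begin{align}
\dist(\theta(t),\calS_\Pi)\le\e^{-\lambda t/\pi}+\rho,\quad t\ge0. \label{eq:practical}
\end{align}
In particular, for $\beta\in(0,1]$, the manifold $\calS_\Pi$ is $(4/5,\beta)$-practically stable in each of the following cases:
\begin{enumerate}
\item $a_{ij}<\lambda\beta/(20N^{3/2})$ for all $(i,j)\in\Einter$;
\item $|\omega_i-\omega_j|>20\sqrt N\kappa^2/(\lambda\beta)$ for all $(i,j)\in\Einter$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We have $\|h\|\le\sqrt N\gamma/\kappa\le\rho/5$ and $\|R\|\le\|Dh\|\|f\|\le2\sqrt N\gamma$. Hence $3\kappa\|Ph\|+\|PR\|\le5\sqrt N\gamma=\lambda\rho/2$. Put $b:=\pi\rho/4<1$. For $\|y\|\le1$, Lemma~\ref{lem:key} gives
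\begin{align*}
\frac{\diff}{\diff t}\|y\|^2\le-\frac{4\lambda}{\pi}\|y\|(\|y\|-b)\le-\frac{2\lambda}{\pi}(\|y\|^2-b^2).
\end{align*}
Since $\|y(0)\|<4/5+\rho/5<1$, the vector $y$ stays in the unit ball, and $\|y(t)\|^2\le\e^{-2\lambda t/\pi}+b^2$. Now \eqref{eq:practical} follows from \eqref{eq:lift}, $\|P\theta\|\le\|y\|+\rho/5$, and $\pi/4+1/5<1$. In the cases 1) and 2), \eqref{eq:gamma} gives $\rho\le\beta/2$, and we may take $T=(\pi/\lambda)\ln(4/\beta)$.
\end{IEEEproof}

The case $\beta>1$ follows from $\beta=1$, so Theorem~\ref{thm:practical} contains \cite[Theorem~5]{KatoIshii}. Here the radius $\alpha=4/5$ is the same for all such networks and all $\beta$.

\section{Conclusions and Future Directions}

For undirected Kuramoto networks with connected clusters and one natural frequency per cluster, we have derived both the weak-coupling condition and the frequency condition from the function $\|P(\theta-h(\theta))\|^2$. It proves local exponential stability for EEPs and local practical stability for other partitions.

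The conditions are only sufficient, and their constants were chosen to keep the proof short. Sharper ones might be obtained by replacing the scalar $\kappa$ in \eqref{eq:identity} with the intra-cluster Laplacian. Directed networks would require a substitute for \eqref{eq:decay}.

\appendix[Proof of Lemma~\ref{lem:basic}]

1) The off-diagonal entries of $Dg$ are $g_{ij}'(\theta_j-\theta_i)$, and each row sums to zero. By the symmetry of $w$, every absolute row sum and every absolute column sum is at most $2\max_i\sum_{j\ne i}w_{ij}$. The claim follows from $\|M\|^2\le\|M\|_1\|M\|_\infty$.

2) Since $\theta-P\theta\in S$, we have $Pg(\theta)=P[g(\theta)-g(\theta-P\theta)]$, whose norm is at most $\ell\|P\theta\|$. \hfill\IEEEQED

\end{document}
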